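\documentclass{article}
\usepackage[margin=3cm]{geometry}
\usepackage[british]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\newcommand{\deft}[1]{\textbf{\boldmath #1}}
\newcommand{\E}{\mathbb{E}\,}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\imp}{imp}
\DeclareMathOperator{\unc}{unc}
\DeclareMathOperator{\risk}{risk}
\DeclareMathOperator{\cost}{cost}

\title{The noise threshold of order preserving clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

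\begin{document}
\maketitle

\begin{abstract}
We determine how much a partial order helps in recovering a clustering from noisy similarities. An order preserving clustering of an $n$-element partially ordered set is hidden, and the similarity of each pair is a standard Gaussian, shifted by $\mu$ if the pair lies in one cluster. Without an order, recovering almost all of the clustering requires $\mu\approx\sqrt{2\ln n}$. We prove that for every partial order the minimax threshold is $\sqrt{2\ln w}$, where $w$ is the number of chains needed to cover almost all elements. The bounds do not involve $n$, and the clusters may have any sizes. We then give a divisive hierarchical algorithm that always preserves the order, runs in polynomial time for all $w$, and succeeds at the threshold with $w$ replaced by $w\log^{O(1)}n$. For orders of width $w$, the order preserving trees of least Dasgupta cost contain almost all of the hidden clustering at that same signal level.
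\end{abstract}

\section{Introduction}

A clustering of a partially ordered set is order preserving if the clusters can themselves be ordered consistently with the data. \citet{B21} developed the theory of hierarchical clusterings with this property, and proposed an objective that combines the order with the cost function of \citet{Das16}. In his experiments, the resulting method tolerated noise markedly better than methods that ignore the order. His recovery theorem concerns an order with two blocks and no similarity, and he left open the analysis of an order and a similarity acting together \citep[\S\S 4.2, 7.4, 8]{B21}.

We address the question behind that problem. Given a partial order, how noisy may the similarities be before a hidden order preserving clustering is lost, and can an efficient method get that far? The article contributes the following.
\begin{itemize}
\item The threshold for almost exact recovery on every partially ordered set. It is determined by the Greene--Kleitman chain numbers of the order (Theorem~\ref{thm:threshold}).
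\item A proof that optimal order preserving trees recover the hidden clustering at the threshold given by the width, up to a polylogarithmic factor in the width (Theorem~\ref{thm:trees}).
\item A polynomial time algorithm that reaches the threshold on every order, up to the same factor, and whose output is always order preserving (Theorem~\ref{thm:algorithm}).
\end{itemize}

\subsection{Motivating use case}

Bakkelund's application is a database of machine parts, ordered by containment, in which parts that are copies of each other are to be identified. Multiple sequence alignment has the same form: the order is a disjoint union of chains, and the columns of an alignment make up an order preserving clustering \citep{Kec93}.

In both cases the clusters are many and small. An element may have one true partner among $n$ candidates, so at any fixed signal level its most similar candidates are almost all false. The order need not exclude any of these candidates individually, since merging two incomparable elements never creates a cycle. It only restricts which merges can be made together. We show that on $w$ chains this restriction is worth as much as reducing the number of candidates from $n$ to $w$.

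\subsection{Related work}

Our notions of order preserving clusterings and trees are those of \citet{B21}; an agglomerative predecessor is \citet{B20}. Recovery of planted structure by optimal trees was studied without an order, and for large clusters, by \citet{Das16} and \citet{CKMM19}.

For an antichain with clusters of size two, our model is the planted matching problem \citep{MMX21,DWXY23}. Its Gaussian threshold $\sqrt{2\ln n}$ is known \citep{DCK23}. Recent work treats several views of the data and proves that almost nothing is recoverable below the threshold in related models \citep{WYFM26,WH26}. \citet{JLD18} discuss the limits that small clusters impose on record linkage. Lemma~\ref{lem:overlap} is a quantitative form of this known phenomenon. Detection of similarity between two sequences has been studied in statistical physics \citep{HL96}. We know of no earlier minimax threshold for clustering under a general partial order.

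Several of our tools are borrowed. The count in Lemma~\ref{lem:count} is in the spirit of heaps of pieces \citep{Vie86}, and the estimator of Section~\ref{sec:upper} is a constrained form of correlation clustering \citep{BBC04}. Grothendieck's inequality was applied to community detection by \citet{GV16}. Our relaxation follows the directed cut relaxations of \citet{ACMM05}, and we round it by growing balls of exponential radius, as in \citet{Bar96} and, for digraphs, \citet{BNW22}. The main new ingredient of the algorithm is Lemma~\ref{lem:noise}, which bounds the effect of noise on this relaxation in terms of the width.

\subsection{Layout of the article}

Section~\ref{sec:model} introduces the model and states the results. Sections~\ref{sec:lower} and~\ref{sec:upper} prove the two sides of the threshold. Section~\ref{sec:noise} bounds the noise seen by order preserving splits. This bound is applied to optimal trees in Section~\ref{sec:trees} and to the algorithm in Section~\ref{sec:algorithm}. Section~\ref{sec:summary} lists what remains open.

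\subsection{Background}

Throughout, $(X,\le)$ is a partially ordered set with $n\ge2$ elements, and $\ell=\lceil\ln 2n\rceil$. All constants hidden in $O(\cdot)$ are absolute.

A clustering of $X$ is a partition of $X$. It is \deft{order preserving} if its clusters have a \deft{compatible list} $C_1,\dots,C_r$, meaning that $x\le y$, $x\in C_i$ and $y\in C_j$ imply $i\le j$. The restriction of such a clustering to a subset is again order preserving. Its clusters are \deft{convex}: if $x\le y\le z$ and $x,z\in C_i$, then $y\in C_i$. A convex set meets every chain in an interval of that chain.

A split $(A,B)$ of a set into two non-empty parts is order preserving if $A,B$ is a compatible list. An \deft{order preserving tree} is obtained by applying such splits recursively, from $X$ down to the singletons. Its nodes are subsets of $X$, and $x\vee y$ is the smallest node containing $x$ and $y$. A \deft{pruning} of the tree is a partition of $X$ into nodes, and is always order preserving. For symmetric weights $a$, the \deft{Dasgupta cost} of a tree is
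\[
\cost_a(T)=\sum_{\{x,y\}}|x\vee y|\,a(x,y).
\]
For constant weights, all binary trees have the same cost \citep[Theorem 3]{Das16}. We identify a graph with its $0/1$ adjacency function.

The \deft{width} of $X$ is the least number of chains covering $X$. Let $c_w$ be the largest size of a union of $w$ chains, and call
\[
\unc_X(w)=1-c_w/n
\]
the \deft{uncovered fraction}. A family of $w$ disjoint chains attaining $c_w$ can be found in polynomial time \citep{Fra80}. By a theorem of \citet{Gre76},
\begin{equation}\label{eq:greene}
c_w=\min\sum_i\min\{|A_i|,w\},
\end{equation}
where the minimum is over all partitions of $X$ into antichains $A_i$.

For clusterings $\cC$ and $\cD$, let $\dist(\cC,\cD)$ be the least number of elements whose removal makes them equal. Define the \deft{impurity}
\[
\imp(\cD\mid\cC)=\sum_{D\in\cD}\Big(|D|-\max_{C\in\cC}|C\cap D|\Big).
\]
Let each cluster of either clustering choose a cluster of the other that it overlaps most. The clusterings agree on the elements whose two clusters have chosen each other, so
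\begin{equation}\label{eq:imp}
\dist(\cC,\cD)\le\imp(\cD\mid\cC)+\imp(\cC\mid\cD).
\end{equation}

\section{A model for planted order preserving clusterings}\label{sec:model}

In this section we state the results, and reduce the positive ones to statements about random graphs on orders of width at most $w$.

\subsection{The threshold}

\begin{definition}
Let $\cC$ be an unknown order preserving clustering of a known order $(X,\le)$, and let $\mu\ge0$. For every unordered pair of distinct elements we observe
\[
s(x,y)=\mu\cdot\one[\text{$x$ and $y$ share a cluster of $\cC$}]+\xi_{xy},
\]
where the $\xi_{xy}$ are independent standard Gaussians. The \deft{minimax risk} is
\[
\risk(X,\mu)=\inf_{\cD}\ \max_{\cC}\ \frac1n\,\E\dist(\cC,\cD).
\]
The infimum is over all estimators $\cD$, which may be randomised and need not preserve the order.
\end{definition}

\begin{theorem}\label{thm:threshold}
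For every finite partially ordered set $X$, every integer $w\ge1$ and every $t\ge1$:
\begin{enumerate}
\item[(a)] If $\mu\ge\sqrt{2\ln w}+t$, then $\risk(X,\mu)\le\unc_X(w)+O(e^{-t^2/16})$. The bound is attained by an estimator that is always order preserving and runs in time $n^{O(w)}$.
\item[(b)] If $0\le\mu\le\sqrt{2\ln w}-t$, then $\risk(X,\mu)\ge\big(\tfrac12-6e^{-t^2/96}\big)\unc_X(w)$.
\end{enumerate}
\end{theorem}

Thus almost exact recovery is possible when about $e^{\mu^2/2}$ chains cover almost all of $X$, and only then. Taking $t=18$ in part (b) makes this precise.

\begin{corollary}
Let $(X_i,\mu_i)$ be any sequence of orders and signal levels. If $\risk(X_i,\mu_i)\to0$, then
$\unc_{X_i}\big(\lceil e^{(\mu_i+18)^2/2}\rceil\big)\to0$.
Conversely, if $\unc_{X_i}\big(\lfloor e^{(\mu_i-t_i)^2/2}\rfloor\big)\to0$ for some $t_i\to\infty$ with $t_i\le\mu_i$, then $\risk(X_i,\mu_i)\to0$.
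\end{corollary}

\begin{example}
If the longest chain has $h$ elements, then $\unc_X(w)\ge1-hw/n$. Hence the threshold for $w$ disjoint chains of equal length is $\sqrt{2\ln w}$, however long the chains are. For a square grid with the product order it is $\sqrt{\ln n}$. For orders of bounded height it is $\sqrt{2\ln n}$, as if there were no order at all. Part-of relations therefore lower the threshold only if the assemblies are deep.
\end{example}

The next two theorems show that hierarchical methods come close to this limit. Let $G_\tau$ be the graph of pairs with $s(x,y)>\tau$.

\begin{theorem}\label{thm:trees}
Let $X$ have width at most $w$, let $t\ge1$, and let $\mu\ge\sqrt{2\ln(w\ell^{11})}+t$. Put $\tau=\sqrt{2\ln(w\ell^{11})}+t/2$. If $T$ minimises $\cost_{G_\tau}$ among the order preserving trees, then $T$ has a pruning $\cD$ with $\E\dist(\cC,\cD)=O(e^{-t^2/96}\,n)$.
\end{theorem}

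\begin{theorem}\label{thm:algorithm}
There is a randomised polynomial time algorithm with the following guarantee. Given any order $X$, an integer $w\ge1$, a number $t\ge1$ and the observations, it returns an order preserving clustering $\cD$. If $\mu\ge\sqrt{2\ln(w\ell^{11})}+t$, then for every order preserving $\cC$,
\[
\frac1n\,\E\dist(\cC,\cD)\le\unc_X(w)+O(e^{-t^2/96}).
\]
The exponent in the running time does not depend on $w$.
\end{theorem}

For $w\ge2$, the factor $\ell^{11}$ raises the required signal by at most $11\ln\ell/\sqrt{2\ln w}$. This is of lower order when $w$ exceeds every power of $\ln n$, and it is bounded when $\ln w\ge(\ln\ell)^2$.

\subsection{Two reductions}

It suffices to prove the positive results for width at most $w$. Indeed, let $Y$ be a largest union of $w$ chains, and let $D_1,\dots,D_r$ be a compatible list for an estimate on $Y$. Give $x\in X$ the largest label $i$ for which some element of $D_i$ is at most $x$, or the label $1$ if there is none. The labelling is monotone, and equals $i$ on $D_i$. Its classes form an order preserving clustering of $X$ that extends the estimate, and the error grows by at most $|X\setminus Y|=n\unc_X(w)$.

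Secondly, our methods use the observations only through $G_\tau$.

\begin{definition}
A \deft{$(p,\delta)$-planted graph} for $\cC$ is a random graph on $X$ with independent edges, in which pairs inside a cluster are edges with probability at least $1-\delta$, and other pairs with probability at most $p$. It is \deft{homogeneous} if the latter probabilities all equal $p$.
\end{definition}

Suppose that $W\ge1$, $\mu\ge\sqrt{2\ln W}+t$ and $\tau=\sqrt{2\ln W}+t/2$. By the Gaussian tail bound, $G_\tau$ is a homogeneous planted graph with
\begin{equation}\label{eq:tails}
Wp\le e^{-t^2/8},\qquad \delta\le e^{-t^2/8}.
\end{equation}

\section{Impossibility below the threshold}\label{sec:lower}

We prove Theorem~\ref{thm:threshold}(b) by hiding independent random matchings in large antichains. The first lemma finds antichains on which all choices of matchings preserve the order.

\begin{lemma}\label{lem:layers}
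There are disjoint antichains $L_i$, each with more than $w$ elements, such that $\sum_i(|L_i|-w)\ge n-c_w$, and such that a clustering is order preserving whenever each of its non-singleton clusters lies in some $L_i$.
\end{lemma}
\begin{proof}
Take a partition attaining \eqref{eq:greene}. Suppose that $j$ of its antichains have more than $w$ elements, and let $U$ be their union. Then $|U|-jw=n-c_w$, and chains in $U$ have at most $j$ elements. For $1\le i\le j$, let $L_i$ consist of those $x\in U$ for which the longest chain in $U$ ending at $x$ has $i$ elements. These antichains partition $U$, and a strict relation within $U$ strictly increases the index. We have $\sum_i(|L_i|-w)=n-c_w$, and discarding the $L_i$ of size at most $w$ does not decrease the sum.

Suppose a clustering of the stated kind induces a cycle of clusters. The cycle must meet $U$, since $\le$ is a partial order. Bypassing the singletons outside $U$ by transitivity leaves a closed walk in which every step increases the index, which is impossible.
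\end{proof}

\begin{lemma}\label{lem:overlap}
Let $t\ge1$, $0\le\mu\le\sqrt{2\ln w}-t$ and $b\ge w/2$. Let $\sigma$ be a uniform permutation of $\{1,\dots,b\}$, and observe $s_{ij}=\mu\one[\sigma(i)=j]+\xi_{ij}$ for all $i,j$. The posterior probabilities $\pi_{ij}=\Pr(\sigma(i)=j\mid s)$ satisfy
\[
\E\sum_{i,j}\pi_{ij}^2\le64e^{-t^2/32}\,b.
\]
\end{lemma}
\begin{proof}
Let $k(\rho)$ be the number of points at which a permutation $\rho$ agrees with $\sigma$. The left hand side equals $\E k(\rho)$ when $\rho$ is drawn from the posterior. Put
\[
\Lambda_{ij}=e^{\mu s_{ij}-\mu^2/2},\qquad
P_\lambda=\frac1{b!}\sum_\rho e^{\lambda k(\rho)}\prod_i\Lambda_{i\rho(i)}.
\]
Here $P_0$ is the density of the observations with respect to pure noise, so $\E\ln P_0$ is a relative entropy and is non-negative. For $\lambda>0$, Jensen's inequality gives
\[
\lambda\,\E k(\rho)\le\E\ln(P_\lambda/P_0)\le\E\ln P_\lambda .
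\]
Condition on $\sigma$ and on the numbers $\Lambda_i=\Lambda_{i\sigma(i)}$. The other $\Lambda_{ij}$ are independent with mean one. At most $(b-|R|)!$ permutations agree with $\sigma$ exactly on a given set $R$, and $(b-|R|)!/b!\le(e/b)^{|R|}$. The conditional mean of $P_\lambda$ is therefore at most $\prod_i(1+e^{1+\lambda}\Lambda_i/b)$. By Jensen's inequality again,
\[
\lambda\,\E k(\rho)\le b\,\E\ln(1+e^{1+\lambda}\Lambda_1/b).
\]

Let $r=\sqrt{2\ln w}$, so that $r\ge t$, and choose $\lambda=tr/4$. For a standard Gaussian $\xi$,
\[
\ln(\Lambda_1/w)=\mu\xi-(r-\mu)(r+\mu)/2\le r|\xi|-tr/2.
\]
Hence $e^{1+\lambda}\Lambda_1/b\le2e\cdot e^{r(|\xi|-t/4)}$. Apply $\ln(1+y)\le y^a/a$ with $a=t/(4r)\le1/4$. Since $(2e)^a\le2$, $a\lambda=t^2/16$ and $\E e^{t|\xi|/4}\le2e^{t^2/32}$, we obtain
\[
\E k(\rho)\le\frac{16b}{t^2}\cdot2\cdot2e^{t^2/32}e^{-t^2/16}\le64e^{-t^2/32}\,b.\qedhere
\]
\end{proof}

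\begin{proof}[Proof of Theorem~\ref{thm:threshold}(b)]
In each antichain $L$ of Lemma~\ref{lem:layers}, fix two disjoint sets of size $b=\lfloor|L|/2\rfloor$. Note that $b\ge w/2$ and $b\ge(|L|-w)/2$. Match the two sets uniformly at random, independently for each $L$, and leave all other elements as singletons. This gives a random order preserving clustering $\cC$. The posterior of each matching depends only on the observations between its two sets.

Fix an estimator $\cD$ and one antichain, and restrict $\cD$ to its $2b$ matched elements. Put $\kappa=64e^{-t^2/32}$ and $k=\kappa^{-1/3}$. At most $2b/k$ of the restricted clusters have more than $k$ elements. The remaining ones contain at most $bk$ pairs. By Lemma~\ref{lem:overlap} and the Cauchy--Schwarz inequality, the expected number of matched pairs among these is at most $\sqrt{bk\cdot\kappa b}$. So the expected number of restricted clusters that contain a matched pair is at most $3\kappa^{1/3}b=12e^{-t^2/96}b$.

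If removing some elements makes $\cC$ and $\cD$ equal, then the matched pairs that survive intact lie inside distinct clusters of $\cD$. In expectation, at least $(1-12e^{-t^2/96})b$ elements of $L$ must therefore be removed. Summing over the antichains proves the bound on average over $\cC$, and hence for the worst $\cC$.
\end{proof}

\section{Recovery above the threshold}\label{sec:upper}

From now on, $X$ comes with a fixed partition into at most $w$ chains. We show that the order preserving clusterings are too few for any of them to fit many false edges.

\subsection{Counting order preserving clusterings}

Describing a cluster of size $k$ seems to require naming $k$ chains. The next lemma shows that $k-1$ names suffice. For pairs this halves the description, which is what gives the sharp constant.

\begin{lemma}\label{lem:count}
Call a family of disjoint subsets of $X$ \deft{admissible} if every member has at least two elements, and the family is an order preserving clustering of its union. If $0\le z\le1/w$, then
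\[
\sum_{\mathcal F\ \mathrm{admissible}}\ \prod_{D\in\mathcal F}z^{|D|-1}\le\big(1+4\sqrt{wz}\big)^n .
\]
\end{lemma}
\begin{proof}
Fix the union $Y$, with $|Y|=v$, and restrict the chains to $Y$. We encode an order preserving clustering of $Y$ with $r$ clusters by reading its elements one at a time. The \emph{head} of a chain is its least unread element. As long as unread elements remain, call the following procedure on the first chain that has one.

\medskip
\begin{algorithmic}
\Procedure{Read}{$c$}
\State read the head of $c$, and let $D$ be its cluster
\While{$D$ has an unread element}
\State name a chain $c'$ containing such an element
\While{the head of $c'$ is not in $D$}
\State \Call{Read}{$c'$}
\EndWhile
\State read the head of $c'$
\EndWhile
\EndProcedure
\end{algorithmic}
\medskip

At a recursive call, the head of $c'$ lies below an element of $D$, so its cluster strictly precedes $D$ in a fixed compatible list. By induction it precedes the clusters of all active calls. It is not the cluster of a finished call either, since it has an unread element. Thus each cluster is handled by exactly one call.

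Record the named chains and the outcomes of the two loop tests. There are $v-r$ names. The outer test is made $v$ times, and the inner test at most $(v-r)+r$ times, so the outcomes fit in a word of $2v$ bits. The word and the names allow us to replay the procedure and recover the clustering. The word alone determines the control flow, and hence $v-r$. Therefore $\sum_{\cD}w^{-(v-|\cD|)}\le4^v$, where $\cD$ ranges over the order preserving clusterings of $Y$.

An admissible family has $v-r\ge v/2$. The families with union $Y$ thus contribute at most $4^v(wz)^{v/2}$, and summing over $Y$ gives the lemma.
\end{proof}

\subsection{The estimator}

We first account for missing edges. Given a graph, call a cluster of $\cC$ \deft{sound} if, for every split of it, at least $3/4$ of the pairs across the split are edges. Let $\Phi$ be the sum of $|C|^2$ over the clusters that are not sound.

\begin{lemma}\label{lem:sound}
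Suppose that pairs inside clusters are edges independently, with probability at least $1-\delta$, where $\delta\le2^{-12}$. Then $\E\Phi\le2^{10}\delta n$. Moreover, any clustering $\cD$ separates at least $|C|-\max_{D\in\cD}|C\cap D|$ pairs of a cluster $C$, and if $C$ is sound, at least $3/4$ of the separated pairs are edges.
\end{lemma}
\begin{proof}
Let $|C|=k$ and $1\le u\le k/2$, and put $M=u(k-u)\ge k-1$. There are $\binom ku\le(k-u+1)^u\le2^M$ subsets of size $u$. Each violates soundness with probability at most $2^M\delta^{\lfloor M/4\rfloor+1}\le2^{9-2M}\delta$. So $C$ is unsound with probability at most $k2^{9-k}\delta$, and the bound on $\E\Phi$ follows from $k^22^{-k}\le2$.

For the count of separated pairs, pair one element of a largest set $C\cap D$ with every element of $C\setminus D$. For the last claim, add up the soundness inequalities of the sets $C\cap D$.
\end{proof}

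\begin{theorem}\label{thm:graph}
Let $G$ be a $(p,\delta)$-planted graph for an order preserving clustering $\cC$ of an order of width at most $w$. Among the order preserving clusterings, let $\cD$ maximise
\[
\sum_{D\in\cD}\ \sum_{\{x,y\}\subset D}\big(G(x,y)-\tfrac23\big).
\]
Then $\E\dist(\cC,\cD)=O\big((\sqrt{wp}+\delta)\,n\big)$.
\end{theorem}
\begin{proof}
We may assume $8ewp\le1$ and $\delta\le2^{-12}$. For $D\subset X$, let $q(D)$ count the pairs in $D$ that are separated by $\cC$, and let $f(D)$ count the edges among these pairs. Call $D$ \emph{bad} if $f(D)>q(D)/2$, and let $F$ be the sum of $f(D)$ over the bad clusters of $\cD$.

Compare the objective values of $\cD$ and $\cC$. The pairs joined by $\cD$ but not by $\cC$ contribute
\[
\sum_{D\in\cD}\big(f(D)-\tfrac23q(D)\big)\le F-\tfrac16\sum_{D\in\cD}q(D)\le F-\tfrac16\imp(\cD\mid\cC).
\]
By Lemma~\ref{lem:sound}, the pairs joined by $\cC$ but not by $\cD$ contribute at least $\frac1{12}\imp(\cC\mid\cD)-\Phi$. By optimality, the first contribution is at least the second, so \eqref{eq:imp} gives
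\[
\dist(\cC,\cD)\le12(F+\Phi).
\]

It remains to bound $F$. Call a set $D$ with $|D|\ge2$ a \emph{witness} if $f(D)\ge\max\{|D|-1,\,q(D)/2\}$. We claim that every bad set $D$ contains a witness with the same value of $f$. Let $|D|=k$. If a cluster of $\cC$ contains $k-1$ elements of $D$, take the remaining element together with its neighbours in $D$. Otherwise $q(D)\ge2(k-2)$, so $f(D)\ge k-1$, and $D$ is itself a witness. Thus $F$ is the sum of $f$ over an admissible family of witnesses.

Fix a set $D$ of size $k\ge2$. For $j\ge q(D)/2$ we have $\Pr(f(D)=j)\le2^{q(D)}p^j\le(4p)^j$. Therefore
\[
\E\big[e^{f(D)}\one[D\text{ is a witness}]\big]\le\sum_{j\ge k-1}(4ep)^j\le(8ep)^{k-1}.
\]
These random variables are independent for disjoint sets. Summing over all admissible families with Lemma~\ref{lem:count} gives $\E e^F\le(1+4\sqrt{8ewp})^n$. Hence $\E F\le4n\sqrt{8ewp}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(a)]
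Apply Theorem~\ref{thm:graph} to a largest union of $w$ chains, using \eqref{eq:tails} with $W=w$, and extend the result to $X$. Compatible lists correspond to increasing sequences of down-sets, and the objective is a sum over consecutive differences. There are at most $(n+1)^w$ down-sets, so dynamic programming finds a maximiser in time $n^{O(w)}$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:graph} does not assume homogeneity. Theorem~\ref{thm:threshold}(a) therefore holds whenever the mean similarities are at least $\mu$ inside clusters and at most $0$ between them. After a shift of the similarities, it applies to each level of a hidden order preserving hierarchy whose similarity levels are $\mu$ apart.
\end{remark}

\section{Noise on order preserving splits}\label{sec:noise}

A set of $m$ elements spans about $pm^2/2$ false edges, which may be far more than its true edges. However, a convex set is described by only $2w$ endpoints. Its number of false edges therefore deviates from the mean by roughly $m\sqrt{wp}$, uniformly over large convex sets, and this is small compared to $m$ when $wp$ is small. We now prove this, and show that it survives a semidefinite relaxation.

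For the rest of the article, $G$ is a homogeneous $(p,\delta)$-planted graph with $p>0$ and $\delta+p\le2^{-12}$. Generate $G$ by comparing one uniform random variable per pair with the edge probability of that pair. Let $N\subset G$ consist of the pairs whose variable is at most $p$, and let $H=G\setminus N$. All edges of $H$ lie inside clusters of $\cC$, and Lemma~\ref{lem:sound} applies to $H$ with $\delta+p$ in place of $\delta$. From now on $\Phi$ refers to $H$. If $\partial(\cD)$ is the number of edges of $H$ separated by $\cD$, then that lemma and \eqref{eq:imp} give
\begin{equation}\label{eq:error}
\dist(\cC,\cD)\le\imp(\cD\mid\cC)+\tfrac43\,\partial(\cD)+\Phi .
\end{equation}
Put $\zeta(x,y)=N(x,y)-p$ for $x\ne y$, and $\zeta(x,x)=0$. Then $G-p=H+\zeta$ off the diagonal. We write $\zeta(U,V)$ for the sum of $\zeta$ over $U\times V$.

\begin{definition}\label{def:relaxed}
Let $S\subset X$ have $m$ elements. A \deft{relaxed split} of $S$ is a symmetric matrix $Z\in[0,1]^{S\times S}$ such that $Z+I/m$ is positive semidefinite, and such that
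\[
d_Z(x,y)=Z_{xx}-Z_{xy}
\]
is non-negative, vanishes whenever $x\le y$, and satisfies $d_Z(x,z)\le d_Z(x,y)+d_Z(y,z)$. The \deft{noise} of $S$ and the \deft{total noise} are
\[
\nu(S)=|\zeta(S,S)|+\max_Z\Big|\sum_{x,y\in S}\zeta(x,y)\,d_Z(x,y)\Big|,\qquad
\Gamma=\max_{\cS}\sum_{S\in\cS}\nu(S),
\]
where $Z$ ranges over the relaxed splits of $S$, and $\cS$ over the order preserving clusterings of $X$.
\end{definition}

An order preserving split $(A,B)$ gives the relaxed split $Z=\one_B\one_B^{\mathsf T}$, for which $d_Z(x,y)=\one[x\in B,\,y\in A]$. The term $I/m$ only serves to absorb numerical error.

\begin{lemma}\label{lem:noise}
If $wp\le1$, then $\E\Gamma=O\big((wp)^{1/3}\ell^{3/2}\,n\big)$.
\end{lemma}
\begin{proof}
Put $\eta=wp$ and $m_0=w\eta^{-2/3}\ge w$, so that $pm_0=\eta^{1/3}$. We always have
\begin{equation}\label{eq:crude}
\nu(S)\le2\sum_{x,y\in S}|\zeta(x,y)|.
\end{equation}
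If $m_0\ge n$, this gives $\E\Gamma\le4pn^2\le4\eta^{1/3}n$. So assume $m_0<n$.

\smallskip\noindent\emph{Unions of intervals.}
At most $n^{2k}$ sets are unions of $k$ or fewer intervals of the fixed chains. For fixed $U$ and $V$, the quantity $\zeta(U,V)$ is a sum of independent centred variables bounded by $2$, with total variance at most $2p|U||V|$. Apply Bernstein's inequality with failure probability $2n^{-8k}$, and take a union bound. With probability at least $1-4n^{-4}$, for all $k\ge1$ and all unions $U,V$ of at most $k$ intervals,
\begin{equation}\label{eq:disc}
|\zeta(U,V)|=O\Big(\sqrt{p|U||V|\,k\ell}+k\ell\Big).
\end{equation}
Since $\Gamma\le2n^2$ and $\eta^{1/3}>n^{-1/2}$, the failure event contributes $O(\eta^{1/3}n)$ to $\E\Gamma$. Assume from now on that \eqref{eq:disc} holds.

\smallskip\noindent\emph{Large convex sets.}
Let $S$ be convex with $m>m_0$ elements. We claim that
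\begin{equation}\label{eq:large}
\nu(S)=O\big(m\sqrt\eta\,\ell^{3/2}+\sqrt{wm}\,\ell\big).
\end{equation}
The term $|\zeta(S,S)|$ obeys this bound by \eqref{eq:disc} with $k=w$. Let $Z$ be a relaxed split of $S$. If $x\le y$, then $Z_{xx}=Z_{xy}\le Z_{yy}$. Each set $U_a=\{x\in S:Z_{xx}>a\}$ is therefore a union of at most $w$ intervals, and so
\[
\sum_{x,y}\zeta(x,y)Z_{xx}=\int_0^1\zeta(U_a,S)\,da
\]
obeys the bound too.

It remains to bound $\sum\zeta(x,y)Z_{xy}$. Choose vectors $v_x$ with Gram matrix $Z+I/m$. As $\zeta$ has zero diagonal, the sum equals $\sum\zeta(x,y)\langle v_x,v_y\rangle$. We have $\|v_x\|^2\le2$, and
\begin{equation}\label{eq:increments}
\|v_y-v_x\|^2=Z_{yy}-Z_{xx}+2/m\qquad\text{whenever }x<y.
\end{equation}
Let $J\ge1$ be least with $w4^J\ge m$. For $0\le j<J$, place two elements of $S$ in the same \emph{cell of level $j$} if they lie on the same chain and have the same value of $\lfloor4^jZ_{xx}\rfloor$. The cells of level $J$ are the singletons. Cells are intervals, each level refines the previous one, and level $j$ has at most $2w4^j$ cells.

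Let $x_j$ be the least element in the level $j$ cell of $x$. Put $\Delta_0(x)=v_{x_0}$ and $\Delta_j(x)=v_{x_j}-v_{x_{j-1}}$ for $j\ge1$. Then $v_x=\sum_{j=0}^J\Delta_j(x)$, and $\Delta_j$ is constant on cells of level $j$. By \eqref{eq:increments} and $4^{J-1}<m$, we have $\|\Delta_j(x)\|\le4\cdot2^{-j}$.

We use Grothendieck's inequality in the following form \citep{AN06}: for a real matrix $M$ and vectors $f_a,g_b$ of norm at most one,
\[
\Big|\sum_{a,b}M_{ab}\langle f_a,g_b\rangle\Big|\le8\max_{P,Q}\Big|\sum_{a\in P,\,b\in Q}M_{ab}\Big|.
\]
For $i\le j$, apply it to the matrix of the sums $\zeta(U,V)$ over cells $U,V$ of level $j$. Together with \eqref{eq:disc} for $k=2w4^j$, this gives
\[
\Big|\sum_{x,y}\zeta(x,y)\langle\Delta_i(x),\Delta_j(y)\rangle\Big|
=O\Big(2^{-i-j}\big(2^jm\sqrt{\eta\ell}+4^jw\ell\big)\Big).
\]
The case $i>j$ is symmetric. The sum over all $i$ and $j$ is $O\big(Jm\sqrt{\eta\ell}+2^Jw\ell\big)$. Since $J=O(\ell)$ and $2^Jw\le2\sqrt{wm}$, this proves \eqref{eq:large}.

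\smallskip\noindent\emph{Summing over a clustering.}
Let $\cS$ be order preserving. A cluster of size $m>m_0$ has $\sqrt{wm}\le\eta^{1/3}m$. By \eqref{eq:large}, such clusters contribute $O(\eta^{1/3}\ell^{3/2}n)$ in total.

For the other clusters, take a linear extension of $X$ in which each cluster of $\cS$ is consecutive. Start a window of length $2\lceil m_0\rceil$ at every $\lceil m_0\rceil$-th position, beginning with the first and truncating at the end. There are $O(n/m_0)$ windows, each is convex, and each cluster of size at most $m_0$ lies in one of them. For a window $R$, equation \eqref{eq:disc} gives
\[
\sum_{x,y\in R}|\zeta(x,y)|\le\zeta(R,R)+2p|R|^2=O\big(m_0\sqrt{\eta\ell}+w\ell+pm_0^2\big).
\]
By \eqref{eq:crude}, the small clusters contribute $O\big(n(\sqrt{\eta\ell}+\eta^{2/3}\ell+\eta^{1/3})\big)$, which completes the proof.
\end{proof}

In the next two sections, $\beta$ is a number satisfying
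\begin{equation}\label{eq:beta}
0<\beta\le\tfrac14,\qquad wp\,\ell^{11}\le\beta^{12}.
\end{equation}
Lemma~\ref{lem:noise} then gives
\begin{equation}\label{eq:Gamma}
\E\Gamma=O(\beta^4n/\ell^2).
\end{equation}
By \eqref{eq:tails} with $W=w\ell^{11}$, the hypotheses of Theorems~\ref{thm:trees} and~\ref{thm:algorithm} allow $\beta=e^{-t^2/96}$ and give $\delta+p\le2^{-12}$, once $t$ exceeds an absolute constant. For smaller $t$ those theorems are trivial. In both cases it therefore suffices to prove an expected error of $O((\beta+\delta)n)$ under \eqref{eq:beta}.

\section{Efficacy of optimal order preserving trees}\label{sec:trees}

Adding a constant to all weights does not change which trees are optimal. The false edges thus affect an optimal tree only through $\zeta$, which is controlled by the total noise.

\begin{lemma}\label{lem:excess}
Let $T$ minimise $\cost_G$ among the order preserving trees, and let $[x]$ denote the cluster of $x$ in $\cC$. For every integer $m\ge1$,
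\[
\sum_{\{x,y\}\in H,\ |x\vee y|\le m}\big|(x\vee y)\setminus[x]\big|\le m\Gamma .
\]
\end{lemma}
\begin{proof}
Let $\cS_k(T)$ be the pruning of $T$ into its maximal nodes of size at most $k$. Rebuild the subtree at each $S\in\cS_m(T)$ as follows. First split $S$ into the non-empty sets $C\cap S$, following a compatible list for $\cC$. Then use the restriction of $T$ on each of these sets. The resulting tree $T'$ is order preserving. For an edge of $H$ with $|x\vee y|\le m$, the join becomes $(x\vee y)\cap[x]$, and the joins of the other edges of $H$ are unchanged. So the sum in the lemma equals $\cost_H(T)-\cost_H(T')$. By optimality of $T$, this is at most $\cost_\zeta(T')-\cost_\zeta(T)$.

Distinct elements $x,y$ share a cluster of $\cS_k(T)$ exactly when $k\ge|x\vee y|$. Hence
\[
2\cost_\zeta(T)=n\,\zeta(X,X)-\sum_{k=1}^{n-1}\ \sum_{S\in\cS_k(T)}\zeta(S,S),
\]
and likewise for $T'$. The terms with $k\ge m$ agree for the two trees, and each inner sum is at most $\Gamma$ in absolute value. The lemma follows.
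\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trees}]
Call a node $S$ \emph{pure} if some cluster of $\cC$ contains at least $(1-\beta)|S|$ of its elements. Leaves are pure, so the maximal pure nodes form a pruning $\cD$, and $\imp(\cD\mid\cC)\le\beta n$.

If $\cD$ separates an edge of $H$, then the join of that edge is not pure. If the size of the join lies in $(m/2,m]$, the edge contributes more than $\beta m/2$ to the sum in Lemma~\ref{lem:excess}. There are thus at most $2\Gamma/\beta$ such edges. Summing over $m=2,4,8,\dots$ gives $\partial(\cD)=O(\ell\Gamma/\beta)$. By \eqref{eq:error}, \eqref{eq:Gamma} and Lemma~\ref{lem:sound}, the expected error is $O((\beta+\delta)n)$.
\end{proof}

\begin{remark}
The pruning in this proof depends on $\cC$. If all hidden clusters have size $k$, as in the experiments of \citet{B21}, we can use the flat clustering $\cS_k(T)$ instead. Indeed, all but $2\dist(\cC,\cD)$ clusters of $\cC$ belong to $\cD$, and hence to $\cS_k(T)$. The error therefore grows by a factor of at most $2k$.
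\end{remark}

\section{Recovery in polynomial time}\label{sec:algorithm}

An approximately optimal tree does not suffice for the argument above, because the false edges may account for nearly all of the cost. Instead, we subtract their mean, solve a relaxation at each node, and round the solution without looking at the graph.

\subsection{Rounding}

\begin{lemma}\label{lem:round}
Let $Z$ be a relaxed split of a set $S$ of size $m$, and suppose that $d=d_Z$ satisfies $\sum_{x,y}d(x,y)\ge\beta m^2/2$. In polynomial time, we can sample an order preserving split $(A,B)$ of $S$ such that $|A|,|B|\ge\beta m/32$ always holds, and
\[
\Pr(x\in B,\ y\in A)\le\frac{16\ell}{\beta}\,d(x,y)\qquad\text{for all }x,y\in S .
\]
\end{lemma}
\begin{proof}
For $c\in S$, the \emph{out-ball} and the \emph{in-ball} of radius $r$ are $\{y:d(c,y)\le r\}$ and $\{y:d(y,c)\le r\}$. At radius $\beta/8$, one of the two has at most $(1-\beta/16)m$ elements. Otherwise their intersection would miss fewer than $\beta m/8$ elements, and $d$ would be at most $\beta/4$ on it. As $d\le1$, this would give $\sum d<\beta m^2/2$. Fix such a type of ball for every $c$.

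Draw independent exponential radii $r_c$ with rate $\lambda=8\ell/\beta$. Go through all $c\in S$ in a fixed order, and remove the remaining elements in the ball of $c$ as one part. Parts cut by in-balls are listed from the left end inwards, and parts cut by out-balls from the right end inwards. Every element is eventually removed, since $c$ lies in its own ball.

Suppose that $x$ ends in a later part than $y$, and consider the first ball containing either of them. It is an out-ball containing only $x$, or an in-ball containing only $y$. In the first case, $d(c,x)\le r_c<d(c,y)\le d(c,x)+d(x,y)$. By memorylessness, this has probability at most $\lambda d(x,y)$, given that the ball of $c$ is the first to contain either element. The second case is symmetric. So $x$ is later than $y$ with probability at most $\lambda d(x,y)$. It is never later when $d(x,y)=0$, so the list is compatible with the order.

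With probability at least $1-me^{-\ell}\ge1/2$, all radii are at most $\beta/8$. We condition on this event, which at most doubles the probabilities above. Every part then has at most $(1-\beta/16)m$ elements. Let $A$ be the union of the shortest initial segment of the list that has at least $\beta m/32$ elements, and let $B=S\setminus A$. Then $|B|\ge\beta m/32$ as well.
\end{proof}

\subsection{The algorithm}

Put $\theta=\beta^3/\ell^2$. On a set $S$ of size $m$, we search for a relaxed split satisfying
\begin{equation}\label{eq:sdp}
\sum_{x,y\in S}d_Z(x,y)\ge\frac{\beta m^2}2,\qquad
\sum_{x,y\in S}\big(G(x,y)-p\big)\,d_Z(x,y)\le\theta m .
\end{equation}
We take $p$ and $\beta$ to be rational, perturbing $\tau$ and $\beta$ slightly if necessary, and count their bit lengths as part of the input. The linear conditions in Definition~\ref{def:relaxed} and \eqref{eq:sdp} then define a rational polytope. If it is non-empty, maximise the least eigenvalue of $Z$ over it, to additive accuracy $1/m$. This is a concave maximisation, and takes polynomial time by the ellipsoid method \citep{GLS88}. The search \emph{succeeds} if the matrix found has $Z+I/m$ positive semidefinite. In particular, it succeeds whenever an order preserving split of $S$ satisfies \eqref{eq:sdp}.

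\medskip
\begin{algorithmic}
\Procedure{Divide}{$S$}
\If{$|S|=1$, or the search for a relaxed split satisfying \eqref{eq:sdp} fails}
\State \Return the list whose only member is $S$
\Else
\State round the relaxed split to $(A,B)$ by Lemma~\ref{lem:round}
\State \Return \Call{Divide}{$A$} followed by \Call{Divide}{$B$}
\EndIf
\EndProcedure
\end{algorithmic}
\medskip

\begin{theorem}\label{thm:divide}
On every input, $\textsc{Divide}(X)$ runs in polynomial time and returns an order preserving clustering $\cD$. For a homogeneous planted graph as in Section~\ref{sec:noise} that satisfies \eqref{eq:beta}, we have $\E\dist(\cC,\cD)=O((\beta+\delta)n)$.
\end{theorem}
\begin{proof}
There are fewer than $2n$ calls, and all splits are order preserving. We bound the terms of \eqref{eq:error}.

\smallskip\noindent\emph{Impurity.}
Let $S\in\cD$ have $m$ elements, and suppose that no cluster of $\cC$ contains more than $(1-2\beta)m$ of them. An initial segment of a compatible list for $\cC$ then gives an order preserving split of $S$ with at least $\beta m$ elements on each side. It satisfies the first inequality of \eqref{eq:sdp}. It separates no edge of $H$, so its value in the second inequality is at most $\nu(S)$. As the search failed, $\nu(S)>\theta m$. Clusters of this kind therefore have total size at most $\Gamma/\theta$. By \eqref{eq:Gamma},
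\[
\E\imp(\cD\mid\cC)\le2\beta n+\E\Gamma/\theta=O(\beta n).
\]

\noindent\emph{Separated edges.}
Condition on $N$ and $H$. If the search succeeds on $S$ with matrix $Z$, then $G-p=H+\zeta$ gives
\[
\sum_{x,y\in S}H(x,y)\,d_Z(x,y)\le\theta|S|+\nu(S).
\]
Since $H$ is non-negative, Lemma~\ref{lem:round} shows that the split of $S$ separates at most $(16\ell/\beta)(\theta|S|+\nu(S))$ edges of $H$ in expectation. The sets at one depth of the recursion belong to a single order preserving clustering of $X$. Their noises therefore sum to at most $\Gamma$, however the earlier splits depended on the data. Each split shrinks a set by a factor of $1-\beta/32$ or better, so splits occur at no more than $32\ell/\beta$ depths. Hence
\[
\E\partial(\cD)\le\frac{512\,\ell^2}{\beta^2}\big(\theta n+\E\Gamma\big)=O(\beta n).
\]
Finally, $\E\Phi=O((\delta+p)n)$ by Lemma~\ref{lem:sound}, and $p\le\beta$.
\end{proof}

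\begin{proof}[Proof of Theorem~\ref{thm:algorithm}]
Compute a largest union $Y$ of $w$ chains. Run \textsc{Divide} on $Y$ with the graph $G_\tau$, where $\tau=\sqrt{2\ln(w\ell^{11})}+t/2$ and $\beta$ is chosen as after \eqref{eq:Gamma}. Condition \eqref{eq:beta} remains valid on $Y$, since $|Y|\le n$. Extend the result to $X$ as in Section~\ref{sec:model}, and apply Theorem~\ref{thm:divide}.
\end{proof}

\section{Summary and future work}\label{sec:summary}

A partial order lowers the signal needed for clustering from $\sqrt{2\ln n}$ to $\sqrt{2\ln w}$, where $w$ chains cover almost all elements, and no method does better in the worst case. When $w$ is superpolylogarithmic, recursive order preserving splitting attains this threshold to first order in polynomial time. Three questions are not settled here.
\begin{itemize}
\item For unbounded $w\le(\ln n)^{O(1)}$, we attain the threshold only in the quasi-polynomial time $n^{O(w)}$. Can the factor $\ell^{11}$ in Theorem~\ref{thm:algorithm} be removed?
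\item Theorems~\ref{thm:trees} and~\ref{thm:algorithm} require a common mean for the similarities between clusters, whereas Theorem~\ref{thm:threshold}(a) does not. Is there a computational gap when these means vary?
\item We have imposed order preservation as a constraint. We do not know whether the weighted objective $\mathrm{val}_\alpha$ of \citet{B21} attains the threshold for some $\alpha$, or how the threshold changes when the order is itself observed with noise.
\end{itemize}

\begin{thebibliography}{99}
\small
\bibitem[Agarwal et~al.(2005)]{ACMM05} A.~Agarwal, M.~Charikar, K.~Makarychev and Y.~Makarychev. $O(\sqrt{\log n})$ approximation algorithms for Min UnCut, Min 2CNF Deletion, and directed cut problems. \emph{STOC}, 2005.
\bibitem[Alon and Naor(2006)]{AN06} N.~Alon and A.~Naor. Approximating the cut-norm via Grothendieck's inequality. \emph{SIAM J. Comput.} 35, 2006.
\bibitem[Bakkelund(2020)]{B20} D.~Bakkelund. Order preserving hierarchical agglomerative clustering. arXiv:2004.12488, 2020.
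\bibitem[Bakkelund(2021)]{B21} D.~Bakkelund. An objective function for order preserving hierarchical clustering. arXiv:2109.04266, 2021.
\bibitem[Bansal et~al.(2004)]{BBC04} N.~Bansal, A.~Blum and S.~Chawla. Correlation clustering. \emph{Machine Learning} 56, 2004.
\bibitem[Bartal(1996)]{Bar96} Y.~Bartal. Probabilistic approximation of metric spaces and its algorithmic applications. \emph{FOCS}, 1996.
\bibitem[Bernstein et~al.(2022)]{BNW22} A.~Bernstein, D.~Nanongkai and C.~Wulff-Nilsen. Negative-weight single-source shortest paths in near-linear time. \emph{FOCS}, 2022.
\bibitem[Cohen-Addad et~al.(2019)]{CKMM19} V.~Cohen-Addad, V.~Kanade, F.~Mallmann-Trenn and C.~Mathieu. Hierarchical clustering: objective functions and algorithms. \emph{J. ACM} 66, 2019.
\bibitem[Dai et~al.(2023)]{DCK23} O.~E.~Dai, D.~Cullina and N.~Kiyavash. Gaussian database alignment and Gaussian planted matching. arXiv:2307.02459, 2023.
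\bibitem[Dasgupta(2016)]{Das16} S.~Dasgupta. A cost function for similarity-based hierarchical clustering. \emph{STOC}, 2016.
\bibitem[Ding et~al.(2021)]{DWXY23} J.~Ding, Y.~Wu, J.~Xu and D.~Yang. The planted matching problem: sharp threshold and infinite-order phase transition. arXiv:2103.09383, 2021.
\bibitem[Frank(1980)]{Fra80} A.~Frank. On chain and antichain families of a partially ordered set. \emph{J. Combin. Theory Ser. B} 29, 1980.
\bibitem[Greene(1976)]{Gre76} C.~Greene. Some partitions associated with a partially ordered set. \emph{J. Combin. Theory Ser. A} 20, 1976.
\bibitem[Gr\"otschel et~al.(1988)]{GLS88} M.~Gr\"otschel, L.~Lov\'asz and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem[Gu\'edon and Vershynin(2016)]{GV16} O.~Gu\'edon and R.~Vershynin. Community detection in sparse networks via Grothendieck's inequality. \emph{Probab. Theory Related Fields} 165, 2016.
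\bibitem[Hwa and L\"assig(1996)]{HL96} T.~Hwa and M.~L\"assig. Similarity detection and localization. \emph{Phys. Rev. Lett.} 76, 1996.
\bibitem[Johndrow et~al.(2018)]{JLD18} J.~Johndrow, K.~Lum and D.~Dunson. Theoretical limits of microclustering for record linkage. \emph{Biometrika} 105, 2018.
\bibitem[Kececioglu(1993)]{Kec93} J.~Kececioglu. The maximum weight trace problem in multiple sequence alignment. \emph{CPM}, 1993.
\bibitem[Moharrami et~al.(2021)]{MMX21} M.~Moharrami, C.~Moore and J.~Xu. The planted matching problem: phase transitions and exact results. \emph{Ann. Appl. Probab.} 31, 2021.
\bibitem[Viennot(1986)]{Vie86} G.~X.~Viennot. Heaps of pieces, I: basic definitions and combinatorial lemmas. \emph{Lecture Notes in Mathematics} 1234, 1986.
\bibitem[Wang and Hu(2026)]{WH26} R.~Wang and J.~Hu. Shared information governs multi-view planted matching. arXiv:2611.32892, 2026.
\bibitem[Wee et~al.(2026)]{WYFM26} T.~L.~H.~Wee, K.~Y.~Yang, Z.~Fan and C.~Mao. Geometric planted matchings in high dimensions: the power of multiple views. arXiv:2607.09026, 2026.
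\end{thebibliography}

\end{document}
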